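# A Short Proof of the Near-Isometry Theorem for Asynchronous High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assets trade at different times, the data reveal only row-wise sums of the synchronous price increments. The main theorem of Kong, Liu and Wu (2025) says that this summation almost preserves the Frobenius norm, uniformly over the factor loadings, and draws a conclusion about nuclear norm recovery. We give a short proof from a single exponential supermartingale. It needs no covering argument and no smoothness of the volatility, and it works under weaker growth conditions. Two parts of the printed statement are false in their broadest reading. An unspecified parameter in one tail bound must in general shrink with the dimension, and we obtain its largest possible order. Recovery holds on the model's parameter space but can fail over all matrices, and we give a sufficient condition under which it succeeds there.

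**Key words:** high-frequency data; asynchronous trading; realized variance; nuclear norm minimization.

## 1. Introduction

The prices in a large panel are rarely recorded at the same instants, so most entries of the matrix of synchronous returns are never seen. Kong, Liu and Wu (2025), henceforth KLW, treat each observed return as a linear constraint on that matrix and minimize a nuclear norm. Their Theorem 2 is the basis of their theory. It bounds the probability that the constraint operator distorts the norm of the increment matrix for some choice of loadings, and it asserts that the true matrix solves the program.

Two lines of earlier work bear on this result. The first is low-rank recovery from restricted isometries (Recht et al. 2010), where a bound for one matrix is made uniform with Szarek's (1983) nets of the Grassmannian. The second is concentration for realized covariances. Fan et al. (2012) combine scalar bounds with polarization and a union bound over assets. Christensen et al. (2021) and Koike (2023) prove spectral norm bounds for synchronous, equally spaced data. KLW's argument, the only earlier one we know for their theorem, draws on both lines. It treats the numerator and denominator of the distortion separately, using time changes, frozen volatilities, Gaussian concentration and path regularity, and then passes through two nets.

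In this paper we use two observations instead. First, the squared norms before and after summation are realized variances of the same process, so one inequality controls both. That inequality (Lemma 1) is dimension-free and follows from two applications of Itô's formula. Second, the operator acts on each row separately, so uniformity over the loadings concerns only $N+1$ matrices of size $r\times r$.

We prove both isometry bounds and the recovery clauses under the conditions used in KLW's proof, which are listed in Section 2.2. There are two qualifications, and Section 4 shows that neither can be removed.

1. KLW's second bound contains a number $\epsilon^*$ that their statement does not define and their proof takes sufficiently small. We prove the bound with $\epsilon^*=N^{-\alpha}$, where $\alpha$ is the factor strength. It is false in general for any larger order, including a fixed $\epsilon^*$.
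2. The recovery clauses hold when the program ranges over the model's parameter space. Over all matrices they are false without a further condition.

The tools are classical. Cancelling a martingale's bracket inside its exponential is the usual method for self-normalized processes (de la Peña et al. 2004). The use of $\cosh$ for Euclidean norms is familiar from Pinelis (1994), and row-wise Gram matrices from alternating minimization (Jain et al. 2013). Our result for the unrestricted program uses the subgradient and null space argument of Candès and Recht (2009) and Recht et al. (2011).

Section 2 sets out the model. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology and Model Specification

### 2.1. Asynchronous Sampling and the Linear System

Fix $T>0$, an integer $r\ge1$ and $\alpha\in(0,1]$. The $N$ log-prices satisfy

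$$dX_t=\mu_t\,dt+\sigma\,dF_t+dZ_t,\qquad F_t=\int_0^t\Sigma_s\,dW_s,\qquad Z_t=\int_0^t\sigma_s^*\,dW_s^*.$$

Here $W$ is a standard $r$-dimensional Brownian motion, $W^*$ is an $N$-dimensional Brownian motion with correlation matrix $\rho^*$, and $\sigma_t^*$ is diagonal. The loading matrix $\sigma$ (KLW's $\sigma^0$) has rows $\sigma_i'$ and ranges over

$$\mathcal S=\{\sigma\in\mathbb R^{N\times r}:\ \sigma'\sigma=N^\alpha I_r\}.$$

Asset $i$ trades at stopping times $0=\tau_{i0}<\dots<\tau_{in_i}=T$. The union of these times is the grid $0=t_0<\dots<t_n=T$, and $n^*=\sum_i n_i$. Let $\Delta$ and $V$ be the matrices of grid increments of $X$ and $F$. Then

$$\Delta=\Pi+\Pi^*,\qquad \Pi=\sigma V,$$

where $\Pi^*$ collects the increments of the drift and of $Z$.

The zero-one matrix $A_i$ adds up the grid increments within each duration $(\tau_{i,l-1},\tau_{il}]$. For a matrix $Y$ with rows $Y_i'$, put $\mathcal A(Y)=(A_iY_i)_{i\le N}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

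Given the observed returns $b$, KLW's program is

$$\min\|\Pi\|_*\quad\text{subject to}\quad\mathcal A(\Delta)=b,\quad\Delta=\Pi+\Pi^*.\tag{1}$$

As in their proof, $\Pi^*$ is held at its true value; otherwise $\Pi=0$ would be feasible. Their deterministic parameter is $\sigma$. For a given sample path, the parameter space for $\Pi$ is therefore

$$\mathcal M=\{\sigma V:\ \sigma\in\mathcal S\}.$$

### 2.2. Technical Assumptions

Let $d_{ik}$ be the number of grid steps that precede step $k$ within the same duration of asset $i$. Let $m=\max_i\|A_i\|^2$, which is the largest number of grid steps in any duration. Limits are taken as $N,n\to\infty$.

**Assumption 1.**

1. There are $R_j$ and $D_{ik}\le k-1$, independent of the underlying filtration, with $t_j-t_{j-1}\le R_j$ and $d_{ik}\le D_{ik}$. Moreover $\sum_jR_j=O(1)$ and $R:=\max_jR_j\to0$.
2. For some $\gamma>0$, we have $P\big(m>2(1+\sqrt{Nn/n^*})\big)\le e^{-\gamma Nn}$.

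Throughout, $P$ is KLW's conditional law $P_{R,D}$, so $R_j$ and $D_{ik}$ are constants.

**Assumption 2.** There are constants $K,a>0$ such that, almost surely:

1. $\Sigma_t\Sigma_t'\preceq KI_r$, $\ \sigma_t^*\rho^*\sigma_t^*\preceq KI_N$ and $|\mu_{it}|\le K$ for all $i,t$.
2. The matrix $\Gamma=\langle F\rangle_T$ satisfies $\operatorname{tr}\Gamma\ge a$. If $\alpha<1$, then also $\operatorname{tr}\langle Z\rangle_T\ge aN$.

Three of these conventions appear in KLW's proof rather than in their displayed assumptions. They state local boundedness but compute with deterministic bounds on the coefficients. Their expansion of $|\mathcal A(\Pi)|^2-\|\Pi\|_F^2$ requires the durations of each asset to cover $[0,T]$. Their Step 2.1 uses a total integrated variance of order $N$, which for $\alpha<1$ is our last condition. We do not need their Hölder condition on $\sigma^*$.

## 3. Main Theoretical Results

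Fix $\delta\in(0,1)$. For $Y=\Pi$ or $Y=\Delta$, define the failure event

$$B_Y=\Big\{\ \big|\,|\mathcal A(Y)|^2-\|Y\|_F^2\,\big|\ge\delta\|Y\|_F^2\ \text{ for some }\sigma\in\mathcal S\Big\}.$$

Let $\mathcal D_h$ be the event that every duration has length at most $h$, and put

$$s_{ik}=\sum_{l=1}^{D_{ik}}R_{k-l},\qquad \ell_i=\sum_kR_ks_{ik},\qquad \ell=\max_i\ell_i.$$

Our first result places no limit on the number of grid steps in a duration.

**Theorem 1.** *Let Assumptions 1-1 and 2 hold. There are positive constants $c,C,N_0,h_0$, depending only on $\delta,r,\alpha,K,a,T$, such that for $N\ge N_0$ and $h\le h_0$,*

$$P(B_\Pi\cap\mathcal D_h)\le C(1+N\ell)e^{-c/h},\tag{2}$$

$$P(B_\Delta\cap\mathcal D_h)\le\begin{cases}C(1+N\ell)e^{-c/h},&\alpha=1,\\[2pt] Ce^{-cN^{1-\alpha}/h},&\alpha<1.\end{cases}\tag{3}$$

To state KLW's theorem, put $Q=\sum_jR_j^2$ and $\phi(s)=s\max\{1,|\log s|\}$, with $\phi(0)=0$. Define

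$$\overline L_1=\sup_{\sigma\in\mathcal S}\sum_{i,k}|\sigma_i|^2R_k\phi(s_{ik}),\qquad \overline L_2=\sum_{i,k}R_k\phi(s_{ik}).$$

KLW print $s\log s$, which is negative for small $s$, in place of $\phi(s)$. The supremum is taken because the claim is uniform in $\sigma$; Remark 3 covers smaller families of loadings. Their two growth conditions are

$$r(N-r)\log\big(\sqrt{Nn/n^*}+1\big)=o(N^\alpha/\overline L_1),\tag{H1}$$

$$r(N-r)\log\big(\sqrt{Nn/n^*}+1\big)=o(N^{2-\alpha}/\overline L_1).\tag{H2}$$

With $\delta$, $r$ and numerical factors absorbed into $c$, their respective bounds are

$$P(B_\Pi)\le Ce^{-cN^\alpha/\overline L_1}+2e^{-c/\sqrt Q},\tag{4}$$

$$\begin{aligned}P(B_\Delta)\le{}&2e^{-cN^{2-\alpha}/\overline L_1}+2e^{-cN^2/\overline L_2}+2e^{-c\epsilon^*N/R}\\&+2e^{-cN^{2-2\alpha}/Q}+2Ne^{-c/R^{2-\epsilon}}.\end{aligned}\tag{5}$$

The small number $\epsilon$ comes from their Hölder condition.

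**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $c>0$ such that the following hold for all large $N$ and $n$.*

*(i) Under (H1), $P(B_\Pi)\le e^{-c/R}$. In particular, (4) holds.*

*(ii) Under (H2), $P(B_\Delta)\le e^{-cN^{1-\alpha}/R}$. In particular, (5) holds for every $\epsilon^*\le N^{-\alpha}$. When $\alpha=1$ and $R=O(Q)$, as on an equally spaced grid, it holds for every $\epsilon^*$.*

*(iii) Every feasible pair $(\Pi_0,\Delta_0)$ with $\Pi_0\in\mathcal M$ solves (1) over $\mathcal M$, with probability one.*

**Remark 1 (Growth Conditions).** Condition (H1) forces $N\ell\to0$, while the proof needs only $\log(1+N\ell)=o(1/R)$. When $R$ is of order $1/n$, it is enough that $\log N=o(n)$. For $\alpha<1$, part (ii) needs no growth condition.

Part (iii) is the printed recovery assertion, and it is immediate because the nuclear norm is constant on $\mathcal M$. The substantive question is uniqueness, which KLW claim in their introduction and proof. For this we use a quantitative form of their requirement that $\Sigma_t$ have full rank. When $r=1$ it is already part of Assumption 2.

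For the true loading matrix $\sigma$, define

$$\beta=N^{-\alpha}\max_j\Big\|\sum_{i\text{ not trading at }t_j}\sigma_i\sigma_i'\Big\|.$$

This is the largest share of the loadings held by the assets that miss a grid time.

**Theorem 3.** *Let Assumptions 1 and 2 and (H1) hold, and suppose $\Gamma\succeq aI_r$. Let $(\Pi_0,\Delta_0)$ be the true pair. For large $N$ and $n$, the following hold with probability at least $1-e^{-c/R}$.*

*(i) The true pair is the only feasible pair with $\Pi\in\{\tilde\sigma V:\tilde\sigma\in\mathbb R^{N\times r}\}$. In particular, it is the unique solution of (1) over $\mathcal M$.*

*(ii) If $(r+1)m^2(2m+1)\beta<1$, it is the unique solution of (1) over all $N\times n$ matrices.*

## 4. Limits of the Theorem

Both counterexamples use the following model. Take $T=r=1$, $\mu=0$, $F=W$ and $Z=W^*$, with all Brownian coordinates independent. Let $\sigma=N^{(\alpha-1)/2}(1,\dots,1)'$. The grid is deterministic and $n$ is even. Asset 1 trades at every $t_j$, and the other assets trade only at even $j$. Assumptions 1 and 2 hold with $m=2$, $R_j=t_j-t_{j-1}$ and $D_{ik}=d_{ik}$.

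**Proposition 1.** *If $R_1=R_2=R$, $N\ge16$ and $\delta=1/2$, then $P(B_\Delta)\ge e^{-CN^{1-\alpha}/R}$ for an absolute constant $C$.*

Thus the exponent in Theorem 2(ii) has the best possible order. To compare it with (5), take $n=N^2$ and $\epsilon\le1/2$. In both cases below, (H1) and (H2) hold, and

$$Q\asymp 1/n,\qquad \overline L_1\asymp N^\alpha(\log n)/n,\qquad \overline L_2\asymp N(\log n)/n.$$

- Let $\alpha=1/2$ and let all steps be equal. Then $N^{1-\alpha}/R=N^{5/2}$. The four exponents in (5) that do not involve $\epsilon^*$ have order at least $N^3/\log N$.
- Let $\alpha=1$ and $R_1=R_2=n^{-3/4}$, with the remaining steps equal. Then $N^{1-\alpha}/R=N^{3/2}$. The same four exponents have order at least $N^2/\log N$.

In either case, (5) can hold only if $\epsilon^*=O(N^{-\alpha})$.

**Proposition 2.** *Let all steps be equal and $N\ge6$. With probability tending to one as $n\to\infty$, the true pair does not solve (1) over all $N\times n$ matrices.*

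Taking $n=N^2$ again satisfies (H1) and (H2). There is no conflict with Recht et al. (2010), who need a near-isometry on all low-rank matrices. Here $\mathcal A$ annihilates a rank-one matrix as soon as one asset misses one grid time.

## 5. Conclusion

The near-isometry theorem holds because realized variance is close to quadratic variation along any fine partition by stopping times. One supermartingale quantifies this, and the row structure gives uniformity over the loadings. The same event identifies the loadings once the factor path is given. Recovery over all matrices needs more, and Theorem 3(ii) gives one sufficient condition. We make no claim about KLW's Theorems 3–5 on the penalized estimator.

## Appendix. Technical Proofs and Additional Results

Besides Itô's formula and the Kunita–Watanabe inequality, we use two textbook facts (Revuz and Yor 1999, Chapter IV). For a continuous local martingale $L$ with $L_0=0$,

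$$E\exp\big(L_T-\tfrac12\langle L\rangle_T\big)\le1,\qquad E\sup_{t\le T}L_t^4\le C\,E\langle L\rangle_T^2.$$

The second is the Burkholder–Davis–Gundy (BDG) inequality.

A *partition* means either the grid or the trading times of one asset. On $\mathcal D_h$, every partition has mesh at most $h$. The constants $c,C$ may change between lines and may depend on the accuracy $\eta$ introduced below.

### A.1. Concentration of Realized Variance

**Lemma 1.** *Let $M$ be a continuous martingale in $\mathbb R^d$ with $d\langle M\rangle_t\preceq\kappa I_d\,dt$. Give each coordinate its own partition. Let $RV$ be the sum of all squared increments of the coordinates along their partitions, and let $IV=\operatorname{tr}\langle M\rangle_T$. For $0<\varepsilon\le1$, $\theta=\varepsilon/(8\kappa h)$ and either sign,*

$$E\Big[\mathbf 1_{\mathcal D_h}\exp\big\{\theta\big(\pm(RV-IV)-\varepsilon IV\big)\big\}\Big]\le1.\tag{6}$$

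*Consequently, for $x>0$,*

$$P\big(|RV-IV|>\varepsilon IV+x,\ \mathcal D_h\big)\le2e^{-\varepsilon x/(8\kappa h)}.\tag{7}$$

*Proof.* Let $\tau_i(t)$ be the last point before $t$ in the partition of coordinate $i$. Define

$$Y_{it}=M_{it}-M_{i,\tau_i(t)},\qquad g_{it}=\Big(1-\frac{t-\tau_i(t)}h\Big)_+,\qquad J=\int_0^T|Y_t|^2dt.$$

The processes $Y$ and $g$ are predictable. Apply Itô's formula on each partition interval, first to $Y_i^2$ and then to $g_iY_i^2$. The latter starts at zero and ends nonnegative, and $g_i$ has slope $-1/h$ on $\mathcal D_h$. Summing gives, on $\mathcal D_h$,

$$RV-IV=2\sum_i\int_0^TY_i\,dM_i,\qquad \frac Jh-IV\le2\sum_i\int_0^Tg_iY_i\,dM_i.$$

Put $L=2\theta\sum_i\int(\pm1+\varepsilon g_i)Y_i\,dM_i$. Since $|\pm1+\varepsilon g_i|\le2$,

$$\tfrac12\langle L\rangle_T\le8\kappa\theta^2J=\theta\varepsilon J/h.$$

The terms in $J$ therefore cancel, and on $\mathcal D_h$,

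$$L_T-\tfrac12\langle L\rangle_T\ge\theta\big(\pm(RV-IV)-\varepsilon IV\big).$$

This proves (6), and Markov's inequality gives (7). ∎

The next lemma is a matrix version that permits averaging over assets.

**Lemma 2.** *Let $M^1,\dots,M^p$ be continuous martingales in $\mathbb R^d$, each with $d\langle M^j\rangle_t\preceq\kappa I_d\,dt$. Let $\mathcal E_j$ be the realized covariance matrix of $M^j$ along some partition, minus $\langle M^j\rangle_T$. For $\eta>0$ there is $c=c(\eta,d,\kappa,T)>0$ such that*

$$P\Big(\frac1p\sum_j\|\mathcal E_j\|_F^2>\eta^2,\ \mathcal D_h\Big)\le2e^{-c/h}.$$

*Proof.* Consider the $2d^2p$ numbers $x=u'\mathcal E_ju$ with $u=(e_k\pm e_l)/2$, and let $\bar x$ be their root mean square. Each entry of $\mathcal E_j$ is the difference of its two numbers, so $p^{-1}\sum_j\|\mathcal E_j\|_F^2\le4d^2\bar x^2$.

Applying (6) to $u'M^j$ gives $E[\mathbf 1_{\mathcal D_h}\cosh\theta x]\le e^{\theta\varepsilon\kappa T}$. The function $y\mapsto\cosh(\theta\sqrt y)$ is convex on $[0,\infty)$, so the same bound holds for $\bar x$. Take $\varepsilon=\min\{1,\eta/(4d\kappa T)\}$. Markov's inequality gives

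$$P\big(\bar x>\eta/(2d),\ \mathcal D_h\big)\le2e^{-\theta\eta/(4d)}.\qquad∎$$

### A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** Fix $\eta\in(0,1]$, to be chosen small in terms of $\delta$.

**Step 1: Reducing to small Gram matrices.** Let $G_0=VV'$ and $G_i=VA_i'A_iV'$. These are the realized covariance matrices of $F$ along the $N+1$ partitions, and they do not involve $\sigma$. Put

$$\mathcal G=\Big\{\|G_0-\Gamma\|_F\le\eta,\ \ \max_i\|G_i-G_0\|_F\le2\eta\Big\}.$$

We claim that

$$P(\mathcal G^c\cap\mathcal D_h)\le C(1+N\ell)e^{-c/h}.\tag{8}$$

Let $v_k$ be the $k$th column of $V$, and let $y_k=\sum_{l=1}^{d_{ik}}v_{k-l}$, which is known at time $t_{k-1}$. Then

$$G_i-G_0=\sum_k(v_ky_k'+y_kv_k').$$

The length $|y_k|$ is at most the oscillation of $F$ over $[t_{k-1-D_{ik}},t_{k-1}]$, so BDG gives $\|y_k\|_{L^4}^2\le Cs_{ik}$. By BDG again and Minkowski's inequality,

$$\big(E\|G_i-G_0\|_F^4\big)^{1/2}\le C\sum_kR_k\|y_k\|_{L^4}^2\le C\ell_i.\tag{9}$$

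Lemma 2 with $p=1$, together with (9), now gives

$$P\big(\|G_i-G_0\|_F>2\eta,\ \mathcal D_h\big)\le\min\{4e^{-c/h},C\ell^2\}\le C\ell e^{-c/(2h)}.$$

Summing over $i$ and applying Lemma 2 to $G_0$ proves (8).

**Step 2: The bound for $\Pi$.** On $\mathcal G$, for every $\sigma\in\mathcal S$,

$$\big|\,|\mathcal A(\Pi)|^2-\|\Pi\|_F^2\,\big|=\Big|\sum_i\sigma_i'(G_i-G_0)\sigma_i\Big|\le2r\eta N^\alpha,$$

while $\|\Pi\|_F^2=N^\alpha\operatorname{tr}G_0\ge(a-\sqrt r\,\eta)N^\alpha$. For small $\eta$ this excludes $B_\Pi$ and proves (2).

**Step 3: The bound for $\Delta$.** It suffices to find, simultaneously for all $\sigma$, a splitting $\Delta=Y+Y^\circ$ and a number $I\ge aN/2$ such that

$$\big|\|Y\|_F^2-I\big|,\quad\big||\mathcal A(Y)|^2-I\big|,\quad\|Y^\circ\|_F^2,\quad|\mathcal A(Y^\circ)|^2\ \le\ C_1\eta N,\tag{10}$$

with $C_1$ independent of $\eta$. Indeed, $\|\Delta\|_F$ and $|\mathcal A(\Delta)|$ are then both within $2\sqrt{C_1\eta N}$ of $\sqrt I$, which excludes $B_\Delta$ for small $\eta$.

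The drift always goes into $Y^\circ$. On $\mathcal D_h$, both of its squared norms are at most $K^2NTh$, and this is at most $\eta N$ for small $h$.

*Case $\alpha<1$.* Let $Y$ be the increment matrix of $Z$, and let $I=\operatorname{tr}\langle Z\rangle_T\in[aN,KTN]$. Apply (7) to $Z$ with $\varepsilon=\eta$ and $x=\eta N$, once along the grid and once along the trading times. This gives the first two bounds in (10) on $\mathcal D_h$, except with probability $4e^{-cN/h}$.

Next apply (7) to $F$ along each partition, with $\varepsilon=1$ and $x=\eta N^{1-\alpha}$. For large $N$ we have $2\operatorname{tr}\Gamma\le x$. Hence $\max_{0\le i\le N}\operatorname{tr}G_i\le2x$ on $\mathcal D_h$, except with probability

$$2(N+1)e^{-x/(8Kh)}\le e^{-cN^{1-\alpha}/h}.$$

Then $\|\Pi\|_F^2$ and $|\mathcal A(\Pi)|^2$ are at most $2x\sum_i|\sigma_i|^2=2r\eta N$ for every $\sigma$. So $\Pi$ can also go into $Y^\circ$.

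*Case $\alpha=1$.* Let $Y$ be the increment matrix of $\sigma F+Z$, and let $I=\operatorname{tr}\langle\sigma F+Z\rangle_T$. By the Kunita–Watanabe inequality, $|\operatorname{tr}\langle F,\sigma'Z\rangle_T|\le rKT\sqrt N$. Hence $I\ge aN-2rKT\sqrt N\ge aN/2$ for large $N$.

Each of $\|Y\|_F^2-I$ and $|\mathcal A(Y)|^2-I$ has the form

$$\sum_i(\sigma_i',1)\,\mathcal E_i\,(\sigma_i',1)'.$$

Here $\mathcal E_i$ is the error matrix of Lemma 2 for $(F,Z_i)$, taken along the grid or along the trading times of asset $i$, respectively. Apply that lemma with $p=N$ and $\kappa=2K$. For both choices, $\sum_i\|\mathcal E_i\|_F^2\le\eta^2N$ on $\mathcal D_h$, except with probability $4e^{-c/h}$.

The upper left block of $\mathcal E_i$ is $G_0-\Gamma$ or $G_i-\Gamma$. On $\mathcal G$ these blocks contribute at most $3r\eta N$ in absolute value. By Cauchy–Schwarz, the other entries contribute at most

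$$\sum_i(2|\sigma_i|+1)\|\mathcal E_i\|_F\le(2\sqrt r+1)\eta N.$$

This proves (10), and (3) follows with (8). ∎

**Proof of Theorem 2.** Since $n\le mn_i$ for every $i$, we have $Nn/n^*\le m$. Outside the exceptional event of Assumption 1-2, it follows that $m\le2(1+\sqrt m)$, so $m\le7$. As $T\le nR$,

$$P(\mathcal D_{7R}^c)\le e^{-\gamma Nn}\le e^{-\gamma TN/R}.\tag{11}$$

Choosing $\sigma$ with first column $N^{\alpha/2}e_i$ shows that $\ell_i\le\overline L_1/N^\alpha$. The left side of (H1) is at least $(N-r)\log2$, so (H1) gives $N\ell\to0$. When $\alpha=1$, (H2) is the same condition as (H1).

Theorem 1 with $h=7R$ and (11) now give the probability bounds in (i) and (ii). The prefactors are absorbed by decreasing $c$, because $R\to0$.

Since $R\le\sqrt Q$, the bound in (i) is at most the second term of (4). The bound in (ii) is at most the third term of (5) when $\epsilon^*\le N^{-\alpha}$. When $\alpha=1$ and $R=O(Q)$, it is at most the fourth term, after adjusting $c$.

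Finally, $\|\sigma V\|_*=N^{\alpha/2}\|V\|_*$ for every $\sigma\in\mathcal S$, which proves (iii). ∎

**Remark 2 (Fixed Loadings).** KLW's Theorem 1 is the version for one fixed $\sigma$, with no growth condition. For it, apply (7) directly with $\varepsilon=\eta$, along the grid and along the trading times. Use $M=\sigma F$ with $(\kappa,x)=(KN^\alpha,\eta N^\alpha)$, and $M=\sigma F+Z$ with $(\kappa,x)=(4KN^\alpha,\eta N)$. The integrated variances are at least $aN^\alpha$ and $aN-2rKTN^{\alpha/2}$. Treating the drift as in Step 3 and using (11) gives the same bounds $e^{-c/R}$ and $e^{-cN^{1-\alpha}/R}$.

**Remark 3 (Restricted Loadings).** Theorem 2 remains true if $\mathcal S$ is replaced by a subfamily, such as bounded loadings, both in $B_Y$ and in $\overline L_1$. Steps 2 and 3 use the second condition in $\mathcal G$ only through

$$N^{-\alpha}\sum_i|\sigma_i|^2\|G_i-G_0\|_F\le2r\eta.$$

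By Cauchy–Schwarz, the left side is at most $\zeta(r\overline L_1/N^\alpha)^{1/2}$, where $\zeta=\max_{i:\ell_i>0}\|G_i-G_0\|_F/\sqrt{\ell_i}$. By (9), $E\zeta^4\le CN$. So this inequality fails for some $\sigma$ on $\mathcal D_h$ with probability at most $CN\min\{e^{-c/h},(\overline L_1/N^\alpha)^2\}$. The proof then proceeds with $\overline L_1/N^\alpha$ in place of $\ell$.

### A.3. Uniqueness and Counterexamples

**Proof of Theorem 3.** Take $\eta=a/5$. By (8) and (11), $P(\mathcal G)\ge1-e^{-c/R}$. On $\mathcal G$ we have $G_i\succeq G_0/2\succ0$ for all $i$.

(i) If $\tilde\sigma V$ is feasible, then

$$0=|\mathcal A((\tilde\sigma-\sigma)V)|^2=\sum_i(\tilde\sigma_i-\sigma_i)'G_i(\tilde\sigma_i-\sigma_i),$$

so $\tilde\sigma=\sigma$.

(ii) Let $H\ne0$ satisfy $\mathcal A(H)=0$. The matrices $U=N^{-\alpha/2}\sigma$ and $\Psi=V'G_0^{-1/2}$ have orthonormal columns, and $\operatorname{tr}(U'\Pi_0\Psi)=\|\Pi_0\|_*$.

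For a row $H_i'$ of $H$, put $x=\Psi\Psi'H_i$. Since $G_i\succeq G_0/2$ and $A_iH_i=0$,

$$\tfrac12|x|^2\le|A_ix|^2=|A_i(H_i-x)|^2\le m|H_i-x|^2.$$

Summing over the rows gives $\|H(I_n-\Psi\Psi')\|_F^2\ge\|H\|_F^2/(2m+1)$.

Let $S_j$ be the sum of the first $j$ columns of $H$, with $S_0=0$. Its $i$th entry vanishes when asset $i$ trades at $t_j$, so $|U'S_j|^2\le\beta|S_j|^2$. Within one duration the entries of a row sum to zero, so each partial sum is at most half their $\ell^1$ norm in absolute value. This gives $\sum_j|S_j|^2\le m^2\|H\|_F^2/4$. Column $j$ of $H$ is $S_j-S_{j-1}$, and therefore

$$\|U'H\|_F^2\le4\sum_j|U'S_j|^2\le m^2\beta\|H\|_F^2.$$

Put $H^\perp=(I_N-UU')H(I_n-\Psi\Psi')$. The two estimates and the condition on $\beta$ give

$$\|H^\perp\|_F^2\ge\Big(\frac1{2m+1}-m^2\beta\Big)\|H\|_F^2>rm^2\beta\|H\|_F^2\ge|\operatorname{tr}(U'H\Psi)|^2.$$

The matrix $U\Psi'+H^\perp/\|H^\perp\|_F$ has operator norm one. Pairing it with $\Pi_0+H$ yields

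$$\|\Pi_0+H\|_*\ge\|\Pi_0\|_*+\operatorname{tr}(U'H\Psi)+\|H^\perp\|_F>\|\Pi_0\|_*.\qquad∎$$

**Proof of Proposition 1.** Let $w=(e_1-e_2)/\sqrt2\in\mathbb R^n$ and $\xi=Vw$, which is centered normal with variance $R$. Because $R_1=R_2$, the matrix $\Delta^\circ=\Delta-\xi\sigma w'$ is independent of $\xi$. Also $E\|\Delta^\circ\|_F^2\le2N$, so $\|\Delta^\circ\|_F\le2\sqrt N$ with probability at least $1/2$.

Put $s=\|\xi\sigma w'\|_F=|\xi|N^{\alpha/2}$. Since $A_iw=0$ for $i\ge2$, we have $|\mathcal A(\xi\sigma w')|=s/\sqrt N$. If $\|\Delta^\circ\|_F\le2\sqrt N$ and $s\ge20\sqrt N$, then

$$\|\Delta\|_F\ge0.9s,\qquad|\mathcal A(\Delta)|\le s/4+\sqrt2\,\|\Delta^\circ\|_F<0.4s,$$

so $B_\Delta$ occurs. By independence and the Gaussian lower tail bound,

$$P(B_\Delta)\ge\tfrac12P\big(|\xi|\ge20N^{(1-\alpha)/2}\big)\ge e^{-CN^{1-\alpha}/R}.\qquad∎$$

**Proof of Proposition 2.** Write $V'=p+q$, where $p$ replaces each pair of entries $(2j-1,2j)$ by their average. Then $A_iq=0$ for $i\ge2$, so $\widetilde\Pi=\sigma p'+\sigma_1e_1q'$ is feasible. Moreover,

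$$\|\widetilde\Pi\|_*\le|\sigma|\big(|p|+|q|/\sqrt N\big),\qquad\|\Pi_0\|_*=|\sigma|\sqrt{|p|^2+|q|^2}.$$

Both $n|p|^2$ and $n|q|^2$ are chi-squared with $n/2$ degrees of freedom, so $|p|$ and $|q|$ tend to $1/\sqrt2$ in probability. Since $1+1/\sqrt6<\sqrt2$, we have $\|\widetilde\Pi\|_*<\|\Pi_0\|_*$ with probability tending to one. ∎
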